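# POINT-WISE ADAPTATION TO AN UNKNOWN WINDOW AND AN UNBOUNDED ORDER FOR DENSITIES IN THE GARCH-TYPE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $[0,1]^d$ with a known upper bound is estimated at an interior point. Each coordinate of the data is multiplied by a known number $v\ge0$ of uniform variables. We ask how well one estimator can imitate the best local polynomial approximation, when both its order and its window (a centered cube) are unknown. Up to constants, all attainable oracle inequalities of the form "approximation error plus penalty" are characterized by one explicit condition. It follows that the optimal price for choosing among all windows and all orders is
$$\sqrt{\ln n}\,\Big(\frac{\ln n}{\ln\ln n}\Big)^{\gamma-1/2},\qquad \gamma=d\Big(v+\frac12\Big).$$
Hence the classical factor $\sqrt{\ln n}$ suffices only for direct univariate data. We also prove a saturation theorem. When $\gamma>1/2$, every estimator which adapts to the window at the classical price loses a power of $n$ on all sufficiently smooth Hölder classes. The smoothness at which this begins is determined up to a constant.

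*Mathematics subject classification:* 62G07, 62G20, 41A10.

*Key words:* Point-wise risk, Oracle inequality, Order selection, Saturation, GARCH-type model.

## 1. Introduction

Recovering a density from multiplicatively corrupted data is a basic problem in the study of volatility and of censored lifetimes. In the GARCH-type model one observes $n$ independent copies of
$$Y=XZ, \tag{1.1}$$
where $X$ has an unknown density $f$ on $[0,1]^d$ and the product is taken coordinate-wise. The coordinates of $Z$ are independent of each other and of $X$, and each is a product of $v$ independent uniform variables on $(0,1)$. The integer $v\ge0$ is known, and $v=0$ means direct observation. Throughout, $\gamma:=d(v+\frac12)$.

For $d=1$, Chesneau [7] studied the $L^2$-risk in this model, and Belomestny & Goldenshluger [1] treated point-wise risk for general multiplicative noise. Wu, Wang & Zeng [18] assumed a Hölder condition of order $s$ only near the point of interest. They obtained the minimax rate $n^{-s/(2s+2v+1)}$, and a data-driven estimator with the rate $(\ln n/n)^{s/(2s+2v+1)}$. Their aim was a method which needs only local regularity and no upper bound for $s$. Such a bound remains in their result, however, because the wavelet is fixed and has finitely many vanishing moments. This paper determines how far that aim can be reached by any estimator.

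A logarithmic price for point-wise adaptation is unavoidable by the work of Lepski [14] and Brown & Low [5]. For a fixed order, a factor $\sqrt{\ln n}$ suffices to imitate the best window, with a constant depending on the order [12, 16]. Joint selection of order and window was proposed by Fan & Gijbels [9]. In the direct model, the usual rates for all $s>0$ can be obtained by tying the order to the window [2, 4]; see also [3]. The general rules in [11, 13] select from large families of kernels, but their bounds either involve $f$ outside the oracle's window or deteriorate with the order. To our knowledge, neither the optimal price of joint selection nor an obstruction beyond Lepski's was known, even for $v=0$.

Fix $1\le p<\infty$, $M>1$ and $x_0\in(0,1)^d$. Put $Q_h:=x_0+[-h,h]^d$ and fix $h_0>0$ with $Q_{2h_0}\subset(0,1)^d$, so that $h_0<1/4$. Let $\mathcal D$ be the set of densities on $[0,1]^d$ which are bounded by $M$ and continuous at $x_0$. The risk of an estimator $\widehat f$ of $f(x_0)$ is
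$$R_n(\widehat f,f):=\big[E|\widehat f-f(x_0)|^p\big]^{1/p}.$$
Estimators may depend on $p,d,v,M,x_0,h_0$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\sim$ depend only on these parameters.

For a neighborhood $\Omega$ of $x_0$, the class $H^s(\Omega,M)$ consists of those $f\in\mathcal D$ whose derivatives of order $\lceil s\rceil-1$ satisfy on $\Omega$ a Hölder condition of order $s+1-\lceil s\rceil$ with a fixed constant.

An *index* is a pair $a=(m_a,h_a)$ with order $m_a\in\{1,2,\dots\}$ and window $h_a\in\{h_0,h_0/2,h_0/4,\dots\}$. Let $\mathcal P_m$ denote the polynomials of degree less than $m$ in each variable, and define
$$\mathcal E_a(f):=\inf_{P\in\mathcal P_{m_a}}\sup_{Q_{h_a}}|f-P|,\qquad \sigma_n(a):=\frac1{\sqrt n}\Big(\frac{m_a}{h_a}\Big)^{\gamma}.$$
For a given $a$, a risk of order $\mathcal E_a(f)+\sigma_n(a)$ is attainable (Remark 3.1). A *penalty* is any function $\rho$ from the indices to $(0,\infty]$, possibly depending on $n$. We ask for which penalties there is an estimator with
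$$R_n(\widehat f,f)\le C\inf_a\{\mathcal E_a(f)+\rho(a)\}\qquad\text{for all } f\in\mathcal D. \tag{1.2}$$

The answer depends on how fast a bounded polynomial can oscillate on a small part of its domain. For $L\ge1$ and $0<h\le h_a$, let
$$\kappa_L(t):=\frac{L}{\ln(1+L/t)},\qquad \omega_L(a,h):=\frac1h\min\Big\{m_a,\ 1+\kappa_L\Big(\frac{m_ah}{h_a}\Big)\Big\}.$$
Informally, $\omega_L(a,h)$ is the highest frequency that an element of $\mathcal P_{m_a}$, bounded on $Q_{h_a}$, can show on $Q_h$ with amplitude $e^{-L}$. For two indices put
$$\Lambda_L(a,b):=\max\{\omega_L(a,h_a\wedge h_b),\ \omega_L(b,h_a\wedge h_b)\}.$$
Given $0<c\le1/e$, we call $\rho$ *$c$-compatible* if
$$n\rho(a)^2\ \ge\ c\,\big[\Lambda_{\ln(1/\rho(a))}(a,b)\big]^{2\gamma}\,\ln\frac{e\rho(a)}{\rho(b)}\qquad\text{whenever }\rho(b)\le\rho(a)\le c. \tag{1.3}$$
The case $a=b$ is included. Our main result (Corollary 4.1) is the following.

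> *A sequence of penalties admits (1.2) with $C$ independent of $n$ if and only if it is $c$-compatible with $c$ independent of $n$.*

Cai & Low [6] showed that adaptation between two convex classes in Gaussian models is governed by a between-class modulus, and (1.3) follows that principle. Two things are added here. The modulus is computed uniformly over all orders and windows. Moreover, the pairwise conditions are shown to suffice for this infinite non-nested family, with no term for the number of competing classes.

The rest of the paper is arranged in four parts. Section 2 proves that (1.3) is necessary. Section 3 studies linear estimators of arbitrary order, and Section 4 combines them into a data-driven estimator satisfying (1.2). Section 5 shows that the price of selecting among the orders up to $S$ is
$$\pi_n(S):=\sqrt{\ln n}\,\min\Big\{S,\frac{\ln n}{\ln\ln n}\Big\}^{\gamma-1/2},$$
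up to constants and uniformly in $S\le\infty$. It then proves the saturation theorem.

## 2. Lower Bound

We begin with the link between the densities of $X$ and $Y$. Let $Tg:=(yg)'$ and $Gg:=-yg'$. The operators $\mathbf T$ and $\mathbf G$ apply $T^v$ and $G^v$, respectively, in each variable. The density $f_Y$ of $Y$ is obtained by applying $f\mapsto\int_y^1f(x)\,dx/x$ exactly $v$ times in each variable. This map is linear, and it preserves positivity and integrals. The first two parts of the next lemma are versions of identities used in [7, 18].

**Lemma 2.1.** (i) *If $g$ is a tensor product of $C^v$ functions, then $E\,\mathbf Tg(Y)=Eg(X)$.*

(ii) *If $w\in C_c^\infty((0,1)^d)$, then $(\mathbf Gw)_Y=w$ and $\int\mathbf Gw=\int w$.*

(iii) *On a fixed compact subset of $(0,1)^d$, $f\le M$ implies $f_Y\lesssim1$, and $f\ge1/2$ implies $f_Y\gtrsim1$.*

*Proof.* Parts (i) and (ii) follow by iterating $\int_0^1Tg(xu)\,du=g(x)$ and $\int_y^1Gw(x)\,dx/x=w(y)$. Part (iii) holds because the uniform density is mapped to $\prod_i(-\ln y_i)^v/v!$. □

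Put $\varphi(z):=z/\ln(1+z)$. This function is increasing, and $1\le\varphi(z)\le1+z$. Furthermore, $\kappa_L(t)=t\varphi(L/t)$ increases in $t$ and in $L$, while $\kappa_L(t)/t$ decreases in $t$.

**Lemma 2.2.** (i) *The quantity $\omega_L(a,h)$ is non-decreasing in $L$, and*
$$\omega_{2L}\le2\omega_L,\qquad \omega_L(a,h)\ge\max\{1/h,\ m_a/h_a\},\qquad \omega_L(a,h_a)=m_a/h_a.$$

(ii) *If $\lambda\ge1$ and $\lambda h\le h_a$, then $\omega_L(a,\lambda h)\le2\lambda^{-1/2}\omega_L(a,h)+2m_a/h_a$.*

*Proof.* Part (i) is read off from $\varphi(2z)\le2\varphi(z)$ and
$$\omega_L(a,h)=\min\Big\{\frac{m_a}h,\ \frac1h+\frac{m_a}{h_a}\varphi\Big(\frac{Lh_a}{m_ah}\Big)\Big\}.$$
By the same formula, (ii) follows from
$$\varphi(z/\lambda)\le2\lambda^{-1/2}\varphi(z)+2. \tag{2.1}$$
If $z\le\lambda$, the left side of (2.1) is at most $1/\ln2$. Otherwise,
$$\ln(1+z)\le\ln\lambda+\ln(1+z/\lambda)\le(1+\log_2\lambda)\ln(1+z/\lambda),$$
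and $1+\log_2\lambda\le2\sqrt\lambda$ gives (2.1). □

Three classical inequalities of Bernstein will be used; see [17].

- **(B1)** A trigonometric polynomial $g$ of degree at most $N$ satisfies $\|g'\|_q\le N\|g\|_q$ for $q=1,\infty$.
- **(B2)** If $\deg P\le m$ and $|P|\le1$ on $[-1,1]$, then $|P^{(l)}|\le C_lm^l$ on $[-\frac12,\frac12]$.
- **(B3)** For such $P$, possibly with complex coefficients, $|P(z)|\le(|z|+\sqrt{1+|z|^2})^m\le e^{m|z|}$ on $\mathbb C$.

The next proposition builds a polynomial which reaches the frequency $\omega_L(a,h)$. For band-limited functions this effect is called superoscillation [10]. The idea of damping a polynomial by a slowly oscillating envelope appears in [8].

Fix $\beta\in C_c^\infty((0,1)^d\setminus Q_{h_0})$ with $\int\beta=1$.

**Proposition 2.1.** *Let $a$ be an index, $0<h\le h_a$, $L\ge1$ and $\omega:=\omega_L(a,h)$. There exist $F\in\mathcal P_{m_a}$ and a smooth $w$ supported in $Q_{2h_0}\cup\operatorname{supp}\beta$ such that*

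(i) *$F(x_0)=1$, $\int w=0$, and $\mathbf Gw=F$ on $Q_h$;*

(ii) $\|w\|_2\lesssim\omega^{-\gamma}$;

(iii) $\sup_{Q_{h_a}}|F|+\|\mathbf Gw\|_\infty\lesssim e^{L/2}$.

*Proof.* We first work in one coordinate and write $u=y-x_0$. Fix a smooth $\chi$ which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. We shall choose a function $q$ and set
$$F_1:=G^vq,\qquad w_1:=q\,\chi(u/h).$$
Then $G^vw_1=F_1$ for $|u|\le h$. Denote $t:=m_ah/h_a$ and $C_0:=12d(v+1)$.

If $\omega h\le C_0$, take $q(y):=(-\ln(y/x_0))^v/v!$. Then $F_1=1$, and $|q^{(l)}|\lesssim h^{v-l}$ for $|u|\le2h$ and $l\le v$. Since $\omega\sim1/h$, it follows that $\|w_1\|_2\lesssim\omega^{-v-1/2}$ and $\|G^vw_1\|_\infty\lesssim1$.

Now let $\omega h>C_0$. Let $k$ be the largest odd integer not exceeding $\omega h/C_0$, and let $N$ be the largest odd integer not exceeding $m_a/((v+1)k)$. Both bounds are at least one, so each integer is at least a third of its bound. In particular, $k/h\sim\omega$.

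Since $2<\omega h\le1+\kappa_L(t)$, we have $k\le2\kappa_L(t)/C_0$. Therefore
$$\frac{2h_a}{Nh}\le\frac{6(v+1)k}{t}\le\frac{\kappa_L(t)}t\le1+\frac Lt,\qquad B:=\Big(1+\frac Lt\Big)^k\le e^{2L/C_0}. \tag{2.2}$$

For odd $j$, let $D_j(z):=\sin(j\arcsin z)/(jz)$. Up to sign, the numerator is the $j$-th Chebyshev polynomial. Hence $D_j$ is a polynomial of degree $j-1$ with $D_j(0)=1$, and for real $z$,
$$|D_j(z)|\le\min\Big\{1,\frac1{j|z|}\Big\}\quad(|z|\le1),\qquad |D_j(z)|\le\frac{(2|z|)^j}{j|z|}\quad(|z|\ge1).$$
Define
$$\Phi(u):=D_k\Big(\frac u{4h}\Big)D_N\Big(\frac u{4h_a}\Big)^k,\qquad q(y):=\frac{(-u/x_0)^v}{v!}\,\Phi(u)^{v+1}.$$
The degree of $q$ is $(v+1)kN-1<m_a$, and $G$ does not raise degrees. The derivatives of $q$ of order less than $v$ vanish at $x_0$, so $F_1(x_0)=(-x_0)^vq^{(v)}(x_0)=1$.

For $|u|\le4h$ one has $|\Phi(u)|\le\min\{1,4h/(k|u|)\}$. For $4h\le|u|\le4h_a$, (2.2) gives
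$$|\Phi(u)|\le\frac{4h}{k|u|}\Big(\frac{|u|}{2h}\Big)^k\Big(\frac{4h_a}{N|u|}\Big)^k\le\frac{4h}{k|u|}\,B.$$
Consequently,
$$|q|\lesssim\omega^{-v}\min\Big\{1,\frac1{\omega|u|}\Big\}\quad(|u|\le4h),\qquad |q|\lesssim B^{v+1}\omega^{-v}\quad(|u|\le4h_a).$$
The first bound yields $\|w_1\|_2\lesssim\omega^{-v-1/2}$. The second, with (B2) and $m_a/h_a\le\omega$, yields $|q^{(l)}|\lesssim B^{v+1}\omega^{l-v}$ for $|u|\le2h_a$ and $l\le v$. As $1\le1/h\le\omega$, we obtain
$$\sup_{|u|\le h_a}|F_1|+\|G^vw_1\|_\infty\lesssim B^{v+1}\le e^{L/(6d)}.$$

Finally, carry out this construction in each coordinate, and let $F$ and $w_0$ be the tensor products. Put $w:=w_0-\beta\int w_0$. Since $|\int w_0|\le\|w_0\|_2\lesssim\omega^{-\gamma}\le1$, all the claims follow. □

The lower bound uses only densities which are exactly polynomial near $x_0$. Its last step is the argument behind the constrained risk inequality of [5].

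**Theorem 2.1.** *There is a constant $c_0\in(0,1/e]$ with the following property. Let $n\ge1$, and suppose that a penalty $\rho$ and an estimator $\widehat f$ satisfy $R_n(\widehat f,f)\le\rho(a)$ for every index $a$ and every $f\in\mathcal D$ with $\mathcal E_a(f)=0$. Then $\rho$ is $c_0$-compatible.*

*Proof.* Let $\rho(b)\le\rho(a)=:r\le c_0$. Put $L:=\ln(1/r)$, $h:=h_a\wedge h_b$ and $\Delta:=14r$. Name the two indices $\alpha,\alpha'$ in such a way that $\omega_L(\alpha,h)=\Lambda_L(a,b)=:\Lambda$. If $a=b$, they are regarded as two copies. Take $F$ and $w$ from Proposition 2.1 for $(\alpha,h,L)$.

If $h_{\alpha'}=h$, define on $[0,1]^d$
$$f_\alpha:=1+\Delta\Big(F\,I_{Q_{h_\alpha}}-\beta\int_{Q_{h_\alpha}}F\Big),\qquad f_{\alpha'}:=f_\alpha-\Delta\mathbf Gw.$$
Otherwise $h_\alpha=h$, and we define $f_\alpha:=1+\Delta\mathbf Gw$ and $f_{\alpha'}:=1$.

In both cases $f_\alpha=1+\Delta F$ on $Q_{h_\alpha}$ and $f_{\alpha'}=1$ on $Q_{h_{\alpha'}}$. Both functions have integral one. By Proposition 2.1 (iii), they differ from $1$ by $O(re^{L/2})=O(\sqrt r)$. For small $c_0$ they therefore belong to $\mathcal D$ and are at least $1/2$. In the original names,
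$$\mathcal E_a(f_a)=\mathcal E_b(f_b)=0,\qquad|f_a(x_0)-f_b(x_0)|=14r,\qquad(f_a)_Y-(f_b)_Y=\pm\Delta w.$$

Let $P_a,P_b$ be the corresponding laws of the sample. By Lemma 2.1 (iii) and Proposition 2.1 (ii),
$$\int\Big(\frac{dP_a}{dP_b}\Big)^2dP_b=\Big(1+\Delta^2\int\frac{w^2}{(f_b)_Y}\Big)^n\le\exp(Cnr^2\Lambda^{-2\gamma}).$$
Consider the event $U:=\{|\widehat f-f_a(x_0)|\le2r\}$. Markov's inequality gives $P_a(U)\ge1/2$ and $P_b(U)\le\rho(b)/(12r)$. The Cauchy–Schwarz inequality then shows
$$\frac14\le\frac{\rho(b)}{12r}\exp(Cnr^2\Lambda^{-2\gamma}).$$
Thus $Cnr^2\ge\Lambda^{2\gamma}\ln(3r/\rho(b))$, which implies (1.3) when $c_0\le1/C$. □

## 3. Linear Estimations

This section shows that the frequency $\omega_L(a,h)$ is also enough for estimation on the window $Q_h$. We need kernels whose bounds are uniform in the order.

**Lemma 3.1.** *For each $k\ge1$ there is $K_k\in C^v(\mathbb R)$, supported in $[-1,1]$, such that $\int K_kP=P(0)$ whenever $\deg P<k$, and*
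$$\|K_k^{(l)}\|_1\lesssim k^l,\qquad\|K_k^{(l)}\|_\infty\lesssim k^{l+1}\qquad(0\le l\le v).$$

*Proof.* Let $N:=k+2v+2$, and let $V$ be the de la Vallée Poussin kernel. It is a trigonometric polynomial of degree less than $2N$ with $\|V\|_1\le3$ and $\|V\|_\infty\le2N$. It satisfies $\int_{-\pi}^{\pi}Vg=g(0)$ for trigonometric polynomials $g$ of degree at most $N$.

Put $W(\theta):=V(\theta)+V(\pi-\theta)$ and
$$K_k(\sin\theta):=W(\theta)\cos^{2v+1}\theta\qquad(|\theta|\le\pi/2),$$
with $K_k=0$ outside $[-1,1]$. The function $g(\theta)=P(\sin\theta)\cos^{2v+2}\theta$ is invariant under $\theta\mapsto\pi-\theta$. Hence $\int K_kP=\int_{-\pi}^\pi Vg=P(0)$.

By induction on $l\le v$,
$$K_k^{(l)}(\sin\theta)=\cos^{2v+1-2l}\theta\,\sum_{i=0}^lc_{li}(\theta)W^{(i)}(\theta),$$
where the trigonometric polynomials $c_{li}$ do not depend on $k$. These derivatives vanish at $\pm1$, so $K_k\in C^v(\mathbb R)$. The norm bounds follow from (B1). □

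For $h\le h_0$ and $\omega\ge1/h$, take $k:=\lceil\omega h\rceil$ and define
$$K_{h,\omega}(y):=\prod_{i=1}^d\frac1hK_k\Big(\frac{y_i-x_{0,i}}h\Big),\qquad\widehat f^{\,lin}_{h,\omega}:=\frac1n\sum_{l=1}^n\mathbf TK_{h,\omega}(Y_l).$$

**Theorem 3.1.** *Let $f\in\mathcal D$.*

(i) *If $h\le h_a$, $L\ge1$ and $\omega\ge5d\,\omega_L(a,h)$, then*
$$|E\widehat f^{\,lin}_{h,\omega}-f(x_0)|\lesssim\mathcal E_a(f)+e^{-L}.$$

(ii) *There is a constant $c'>0$ such that, for all $z>0$,*
$$P\big\{|\widehat f^{\,lin}_{h,\omega}-E\widehat f^{\,lin}_{h,\omega}|>z\big\}\le2\exp\Big(-\frac{c'nz^2}{\omega^{2\gamma}(1+z)}\Big).$$

*Proof.* (i) By Lemma 2.1 (i), the expectation equals $\int K_{h,\omega}f$. The kernel reproduces $\mathcal P_k$ at $x_0$ and has bounded $L^1$-norm. It is therefore enough to approximate $f$ on $Q_h$ by an element of $\mathcal P_k$ with the stated error.

Let $P\in\mathcal P_{m_a}$ attain $\mathcal E_a(f)$. Then $|P|\le2M$ on $Q_{h_a}$. If $k\ge m_a$, we use $P$ itself.

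Otherwise $k\ge5d\,\kappa_L(t)$ with $t=m_ah/h_a$. Applying (B3) in each variable gives, for $y\in Q_h$ and $\zeta\in\mathbb C$,
$$|P(x_0+\zeta(y-x_0))|\le2Me^{dt|\zeta|}.$$
Let $P_k$ be the Taylor polynomial of $P$ at $x_0$ of total degree less than $k$. Cauchy's estimates on the circle of radius $\tau:=2+L/t$ yield
$$\sup_{Q_h}|P-P_k|\le4M\exp\{d(2t+L)-k\ln\tau\}.$$
Now $\kappa_L(t)\ln\tau\ge\max\{L,\ t\ln2\}$. Hence
$$k\ln\tau\ge2dL+3dt\ln2\ge d(2t+L)+L,$$
and the error is at most $4Me^{-L}$.

(ii) Since $k\le2\omega h$ and $\omega\ge1$, Lemma 3.1 gives
$$\|\mathbf TK_{h,\omega}\|_1\lesssim\omega^{dv},\qquad\|\mathbf TK_{h,\omega}\|_\infty\lesssim\omega^{d(v+1)}\le\omega^{2\gamma}.$$
By Lemma 2.1 (iii), each summand has variance $\lesssim\omega^{dv}\omega^{d(v+1)}=\omega^{2\gamma}$. Bernstein's inequality for independent bounded variables finishes the proof. □

**Remark 3.1.** Take $h=h_a$ and $\omega=5dm_a/h_a$, let $L\to\infty$, and project the estimator onto $[0,M]$. Its risk is then $\lesssim\mathcal E_a(f)+\min\{\sigma_n(a),1\}$. By Theorem 2.1 with $b=a$, the second term is the order of the minimax risk on $\{f\in\mathcal D:\mathcal E_a(f)=0\}$. So $\sigma_n(a)$ is the correct benchmark for a known index.

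## 4. Data-driven Estimation

Let $\rho$ be $c$-compatible. In this section constants may also depend on $c$. The selection rule is of Goldenshluger–Lepski type [11], as in [18]. It selects a level of accuracy rather than an index, and it compares two levels by statistics designed for that pair.

For $j\ge0$, put
$$r_j:=c2^{-j},\qquad L_j:=\ln(1/r_j),\qquad\mathcal A_j:=\{a:\rho(a)\le r_j\}.$$
The sets $\mathcal A_j$ decrease. By (1.3) with $b=a$, they are finite, and empty for large $j$. If $\mathcal A_0$ is empty, the zero estimator satisfies (1.2). Otherwise let $J$ be the last level with $\mathcal A_J\ne\emptyset$.

For $j\le J$, let $b_j\in\mathcal A_j$ have the smallest window, and call this window $\eta_j$. For $0\le i\le j\le J$ and $a\in\mathcal A_i$, define
$$\omega_{ij}:=\Big(\frac{2nr_i^2}{c(1+j-i)}\Big)^{\frac1{2\gamma}},\qquad h_{ij}(a):=\min\{h_a,\ \eta_j,\ 4^{j-i}\eta_i\}.$$
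The set $\mathcal H_{ij}:=\{h_{ij}(a):a\in\mathcal A_i\}$ consists of dyadic windows in $[\eta_i,4^{j-i}\eta_i]$. Thus
$$\#\mathcal H_{ij}\le1+2(j-i),\qquad\mathcal H_{jj}=\{\eta_j\}. \tag{4.1}$$

The following lemma says that these few windows serve all indices. This is why the number of indices does not enter the result.

**Lemma 4.1.** *Let $i\le j\le J$, $a\in\mathcal A_i$ and $h=h_{ij}(a)$. Then every $\alpha\in\{a\}\cup\mathcal A_j$ satisfies $h\le h_\alpha$ and $\omega_{L_i}(\alpha,h)\le4\omega_{ij}$.*

*Proof.* We first show that
$$\Lambda_{L_i}(a',b')\le\omega_{ij}\qquad(a'\in\mathcal A_i,\ b'\in\mathcal A_j). \tag{4.2}$$
Let $r\ge r'$ be the two numbers $\rho(a'),\rho(b')$. Then $r\le r_i$ and $r'\le r_j$. Since $\Lambda_L$ is symmetric and non-decreasing in $L$, (1.3) gives
$$c\,\Lambda_{L_i}(a',b')^{2\gamma}\le\frac{nr^2}{\ln(er/r')}\le\frac{n\bar r^2}{\ln(e\bar r/r_j)}\le\frac{nr_i^2}{\ln(er_i/r_j)},\qquad\bar r:=\max\{r,r_j\}.$$
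The last step holds because $z^2/\ln(ez)$ increases for $z\ge1$. Now (4.2) follows from $\ln(er_i/r_j)\ge(1+j-i)/2$.

Clearly $h\le h_\alpha$ and $\alpha\in\mathcal A_i$. By Lemma 2.2 (i) and (4.2) for the pair $(\alpha,b_j)$,
$$m_\alpha/h_\alpha\le\omega_{ij}. \tag{4.3}$$
There are three cases.

- If $h=h_a$, use (4.3) when $\alpha=a$, and (4.2) for $(a,\alpha)$ when $\alpha\in\mathcal A_j$.
- If $h=\eta_j$, use (4.2) for $(\alpha,b_j)$.
- If $h=4^{j-i}\eta_i$, apply (4.2) to $(\alpha,b_i)$ at the levels $(i,i)$. Since $2\gamma\ge1$, it gives $\omega_{L_i}(\alpha,\eta_i)\le\omega_{ii}\le2^{j-i}\omega_{ij}$. Lemma 2.2 (ii) with $\lambda=4^{j-i}$ and (4.3) then give the bound $4\omega_{ij}$. □

For $h\in\mathcal H_{ij}$, let $\widehat f^{\,h}_{ij}$ be the linear estimator with window $h$ and frequency $20d\,\omega_{ij}$. This frequency is at least $1/h$ by Lemmas 4.1 and 2.2. Write $\widehat f_j:=\widehat f^{\,\eta_j}_{jj}$. With a constant $\nu$ fixed in the proof below, the selection rule is:

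(i) $\displaystyle\widehat\xi_j:=\max_{0\le i\le j}\ \max_{h\in\mathcal H_{ij}}\big[\,|\widehat f_j-\widehat f^{\,h}_{ij}|-\nu r_i\big]_+$;

(ii) $\widehat\jmath$ is the smallest minimizer of $\widehat\xi_j+r_j$ over $0\le j\le J$.

The estimator $\widehat f^{\,\rho}$ is the projection of $\widehat f_{\widehat\jmath}$ onto $[0,M]$.

**Theorem 4.1.** *If $\rho$ is $c$-compatible, then*
$$R_n(\widehat f^{\,\rho},f)\le C\inf_a\{\mathcal E_a(f)+\rho(a)\}\qquad\text{for all }f\in\mathcal D,$$
*where $C$ depends only on $c,p,d,v,M,x_0,h_0$.*

*Proof.* Fix $f$ and $a$, and put $r:=\mathcal E_a(f)+\rho(a)$. If $r>c$, the risk is at most $M\le Mr/c$. Otherwise choose $j_*$ with $r\le r_{j_*}<2r$. Then $a\in\mathcal A_{j_*}$ and $\mathcal E_a(f)\le r_{j_*}$.

By Lemma 4.1 and Theorem 3.1 (i), there is a constant $C_1$ such that
$$|E\widehat f^{\,h}_{ij}-f(x_0)|\le C_1r_i \tag{4.4}$$
in each of the following situations:

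(a) $i\le j=j_*$ and $h\in\mathcal H_{ij}$ is arbitrary;

(b) $i\le j_*$, $j\ge i$ and $h=h_{ij}(a)$.

Denote $\varepsilon^h_{ij}:=|\widehat f^{\,h}_{ij}-E\widehat f^{\,h}_{ij}|$. Theorem 3.1 (ii) and $r_i\le1$ give a constant $c_1>0$ with
$$P\{\varepsilon_{ij}^h>zr_i\}\le2e^{-c_1(1+j-i)z}\qquad(z\ge1). \tag{4.5}$$
Take $\nu:=C_1+\nu'$, where $\nu':=\max\{1,4p/c_1\}$.

We first bound $W:=\widehat\xi_{j_*}+r_{j_*}$. By (4.4) in situation (a),
$$\widehat\xi_{j_*}\le|\widehat f_{j_*}-f(x_0)|+\max_{i\le j_*}\max_{h\in\mathcal H_{ij_*}}[\varepsilon^h_{ij_*}-\nu'r_i]_+.$$
The first term has $4p$-th moment $\lesssim r_{j_*}^{4p}$ by (4.4) and (4.5). Integration of (4.5) also shows
$$E[\varepsilon^h_{ij_*}-\nu'r_i]_+^{4p}\lesssim r_i^{4p}e^{-4p(j_*-i)}.$$
Together with (4.1), this yields
$$EW^{4p}\lesssim r_{j_*}^{4p}\sum_{l\ge0}(1+2l)(2/e)^{4pl}\lesssim r_{j_*}^{4p}. \tag{4.6}$$

Next put $\widehat\imath:=\widehat\jmath\wedge j_*$. Rule (ii) implies $\widehat\xi_{\widehat\jmath}\le W$ and $r_{\widehat\imath}\le W$. For $i\le j_*$, define
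$$\zeta_i:=\max_{i\le j\le J}\varepsilon_{ij}^{h_{ij}(a)}.$$
Use rule (i) with $(i,j)=(\widehat\imath,\widehat\jmath)$ and $h=h_{ij}(a)$, followed by (4.4) in situation (b). This gives
$$|\widehat f_{\widehat\jmath}-f(x_0)|\le\widehat\xi_{\widehat\jmath}+(\nu+C_1)r_{\widehat\imath}+\zeta_{\widehat\imath}\lesssim W+\zeta_{\widehat\imath}. \tag{4.7}$$

Summing (4.5) over $j$ gives $P\{\zeta_i>zr_i\}\lesssim e^{-c_1z}$ for $z\ge1$, so $E\zeta_i^{2p}\lesssim r_i^{2p}$. On the other hand, by (4.6),
$$P\{\widehat\imath=i\}\le P\{W\ge r_i\}\lesssim(r_{j_*}/r_i)^{4p}.$$
The Cauchy–Schwarz inequality now shows
$$E\zeta_{\widehat\imath}^{\,p}\lesssim\sum_{i\le j_*}r_i^p\,(r_{j_*}/r_i)^{2p}\lesssim r_{j_*}^p.$$
By (4.6) and (4.7), the risk is $\lesssim r_{j_*}<2r$. Since $a$ was arbitrary, the theorem is proved. □

**Corollary 4.1.** *Let $(\rho_n)$ be any sequence of penalties. Estimators satisfying (1.2) with $C$ independent of $n$ exist if and only if the $\rho_n$ are $c$-compatible with $c$ independent of $n$.*

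*Proof.* Sufficiency is Theorem 4.1. Conversely, if (1.2) holds with $C\ge1$, then $C\rho_n$ is $c_0$-compatible by Theorem 2.1. Put $c:=c_04^{-\gamma}C^{-2}$. If $\rho_n(a)\le c$, then
$$C\rho_n(a)\le c_0,\qquad\ln\frac1{\rho_n(a)}\le2\ln\frac1{C\rho_n(a)}.$$
Since $\Lambda_{2L}\le2\Lambda_L$, the penalty $\rho_n$ is $c$-compatible. □

## 5. Price of the Order and Saturation

We now solve (1.3) in the cases of main interest. Write $\ell:=\ln n$. For $S\in\{1,2,\dots\}\cup\{\infty\}$, put
$$S_n:=\min\{S,\ \ell/\ln\ell\},\qquad m_*:=S_n^{1-\frac1{2\gamma}}.$$
Then $\pi_n(S)=\sqrt\ell\,m_*^\gamma$.

**Theorem 5.1.** *The following statements hold for $n\ge n_0$, where $n_0$ and the constants in* (i) *and* (ii) *do not depend on $S$.*

(i) *There is an estimator such that, for all $f\in\mathcal D$,*
$$R_n(\widehat f,f)\lesssim\inf_{m_a\le S}\Big\{\mathcal E_a(f)+\sqrt{\frac\ell n}\Big(\frac{m_a\vee m_*}{h_a}\Big)^\gamma\Big\}\le\inf_{m_a\le S}\{\mathcal E_a(f)+\pi_n(S)\sigma_n(a)\}.$$

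(ii) *Suppose that an estimator satisfies $R_n(\widehat f,f)\le\Pi\,\sigma_n(a)$ whenever $m_a\le S$, $f\in\mathcal D$ and $\mathcal E_a(f)=0$. Then $\Pi\gtrsim\pi_n(S)$.*

(iii) *Fix $S$, a finite $s\in(0,S]$ and a neighborhood $\Omega$ of $x_0$. The estimator in* (i) *has maximal risk $O\big((\ell/n)^{s/(2s+2\gamma)}\big)$ over $H^s(\Omega,M)$, with a constant depending on $S$ and the class.*

*Proof.* (i) Put $\bar\omega_a:=(m_a\vee m_*)/h_a$. Let $\rho(a):=\sqrt{\ell/n}\,\bar\omega_a^\gamma$ for $m_a\le S$, and $\rho(a):=\infty$ otherwise. By Theorem 4.1, it suffices to verify (1.3).

Let $\rho(b)\le\rho(a)\le1/e$ and $\lambda:=\bar\omega_a/\bar\omega_b\ge1$. Since $\rho\ge n^{-1/2}$,
$$\ln\frac1{\rho(a)}\le\ell,\qquad\ln\frac{e\rho(a)}{\rho(b)}\lesssim\min\{\ell,\ \ln(e\lambda)\}.$$
With $\Gamma:=\Lambda_\ell(a,b)/\bar\omega_a$, we therefore need only
$$\Gamma^{2\gamma}\min\{\ell,\ \ln(e\lambda)\}\lesssim\ell. \tag{5.1}$$
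Let $h:=h_a\wedge h_b$ and $\mu:=h\bar\omega_a$. An index whose window is $h$ contributes at most $1$ to the maximum defining $\Gamma$. Note also that $m_*\ge1$ and $\ell/m_*\ge\ell^{1/(2\gamma)}$.

If $h=h_a$, then $\mu\ge m_*$ and $m_bh/h_b\le\mu/\lambda$. The monotonicity of $\kappa_\ell(t)$ and of $\kappa_\ell(t)/t$ gives
$$\Gamma\le1+\frac{\min\{S,\ \kappa_\ell(m_*/\lambda)\}}{m_*}\lesssim1+\frac k{m_*},\qquad k:=\min\Big\{S,\frac\ell{\ln(\lambda\ell)}\Big\}.$$
Here $k^{2\gamma-1}\le S_n^{2\gamma-1}=m_*^{2\gamma}$ and $k\ln(e\lambda)\le\ell$. This proves (5.1).

If $h=h_b$, then $\mu\ge\lambda m_*$ and $m_ah/h_a\le\mu$. By (2.1) with $z=\ell/m_*$,
$$\Gamma\le1+\min\Big\{\frac S{\lambda m_*},\ \varphi\Big(\frac\ell{\lambda m_*}\Big)\Big\}\lesssim1+\frac{S_n}{\sqrt\lambda\,m_*}.$$
Now (5.1) follows from $(S_n/m_*)^{2\gamma}=S_n\le\ell$ and $\lambda^{-\gamma}\ln(e\lambda)\lesssim1$.

(ii) Since $\pi_n(S)\le\ell^\gamma$, we may assume $\Pi\le\ell^\gamma$. Apply Theorem 2.1 to the penalty which equals $\Pi\sigma_n$ for orders up to $S$ and is infinite otherwise. Take $m:=\lfloor S_n\rfloor$, $b:=(m,h_0)$ and $a:=(1,h)$, where the dyadic window $h$ satisfies
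$$me^{\ell/(4\gamma S_n)}\le h_0/h<2me^{\ell/(4\gamma S_n)}.$$
Then $\ln(\rho(a)/\rho(b))\ge\ell/(4S_n)$. Also $\rho(a)\lesssim\ell^{2\gamma}n^{-1/4}$, so $\rho(a)\le n^{-1/5}\le c_0$ for large $n$.

With $t:=mh/h_0$, the inequality $\ln\ell\le\ell/S_n$ gives
$$\ln\Big(1+\frac\ell{5t}\Big)\le\ln\ell+\frac\ell{4\gamma S_n}\le\frac{2\ell}{S_n}.$$
Hence $\kappa_{\ell/5}(t)\ge S_n/10$ and $\Lambda_{\ell/5}(a,b)\ge S_n/(10h)$. Condition (1.3) yields
$$\Pi^2h^{-2\gamma}\gtrsim(S_n/h)^{2\gamma}\,\ell/S_n,$$
which is the claim.

(iii) Put $\omega:=(n/\ell)^{1/(2s+2\gamma)}$. If $S<\infty$, take $a=(S,h)$ with $h\sim1/\omega$. Taylor's formula gives $\mathcal E_a(f)=O(\omega^{-s})$.

If $S=\infty$, fix a dyadic $h$ with $Q_h\subset\Omega$ and take $a=(\lceil\omega\rceil,h)$. Jackson's theorem [17] states that $\mathcal E_{(m,h)}(f)=O(m^{-s})$ as $m\to\infty$, uniformly over the class. Moreover, $m_a\ge m_*$ for large $n$. In both cases the conclusion follows from (i). □

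**Remark 5.1.** Let $S=\infty$. For $d=1$ and $v=0$, one estimator satisfies
$$R_n(\widehat f,f)\lesssim\inf_{m,h}\Big\{\mathcal E_{(m,h)}(f)+\sqrt{\frac{m\ln n}{nh}}\Big\},$$
so choosing the order costs nothing beyond choosing the window. In the model of [18], an extra factor $(\ln n/\ln\ln n)^v$ is necessary and sufficient. For direct data in dimension $d$, the extra factor is $(\ln n/\ln\ln n)^{(d-1)/2}$.

Finally, we examine estimators which keep the classical price for the window. Consider the two choices
$$\text{(I)}\quad\lambda_n(h)=\ln(1/h),\ \ \vartheta=\gamma;\qquad\qquad\text{(II)}\quad\lambda_n(h)=\ln n,\ \ \vartheta=\gamma-\tfrac12.$$
The first is the form of the penalty in [16] and in the data-driven rule of [18]. The second is that of [12]. Call a sequence of estimators *spatially adaptive with constant $A$* if, for all large $n$ and all dyadic windows $h$,
$$R_n(\widehat f_n,f)\le A\sqrt{\frac{\lambda_n(h)}{nh^{2\gamma}}}\qquad\text{for every }f\in\mathcal D\text{ which is constant on }Q_h. \tag{5.2}$$

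**Theorem 5.2.** *In both cases* (I) *and* (II), *there are constants $c_2,C_2>0$ such that the following statements hold.*

(i) *Let $s\ge16\gamma$. Every sequence which is spatially adaptive with a constant $A\le c_2s^\vartheta$ satisfies, for all large $n$,*
$$\sup_{f\in H^s(Q_{h_0},M)}R_n(\widehat f_n,f)\ \ge\ n^{-\frac12+\frac\gamma s}\ \ge\ n^{\frac\gamma{2s}}\,n^{-\frac s{2s+2\gamma}}.$$

(ii) *For each integer $S\ge1$, some sequence is spatially adaptive with constant $C_2S^\vartheta$ and attains the rate $(\ell/n)^{s/(2s+2\gamma)}$ on every $H^s(\Omega,M)$ with $s\le S$. If $\vartheta=0$, one sequence with constant $C_2$ does so for all $s>0$.*

*Proof.* (i) The second inequality is elementary. Suppose that the first fails for some large $n$. Let $m:=\lceil s/d\rceil$ and $b:=(m,h_0)$. Elements of $\mathcal P_m$ have total degree less than $s$, so every $f\in\mathcal D$ with $\mathcal E_b(f)=0$ lies in $H^s(Q_{h_0},M)$.

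Let $a:=(1,h)$ with a dyadic $h\in(\frac12n^{-2/s},n^{-2/s}]$. Theorem 2.1 applies to
$$\rho(a):=A\sqrt{\lambda_n(h)/n}\;h^{-\gamma},\qquad\rho(b):=n^{-1/2+\gamma/s},$$
with $\rho=\infty$ elsewhere. For large $n$,
$$n^{\gamma/s}\rho(b)\le\rho(a)\le n^{-1/4}.$$
Furthermore, $\kappa_{\ell/4}(mh/h_0)\to s/8$, so that $\Lambda_{\ell/4}(a,b)\gtrsim s/h$. Then (1.3) gives
$$A^2\lambda_n(h)\gtrsim s^{2\gamma}\,\ell/s,$$
with a constant independent of $s$. In case (I) $\lambda_n(h)\le3\ell/s$, and in case (II) $\lambda_n(h)=\ell$. Either way $A\gtrsim s^\vartheta$, which is a contradiction for small $c_2$.

(ii) Case (II) follows from Theorem 5.1 (i) and (iii), with $S=\infty$ when $\vartheta=0$.

In case (I), put $\rho(a):=(S/h_a)^\gamma\sqrt{\ln(1/h_a)/n}$ for $m_a\le S$, and $\rho(a):=\infty$ otherwise. If $\rho(b)\le\rho(a)<\infty$, then $h_a\le h_b$, and
$$\Lambda_L(a,b)\le S/h_a,\qquad\ln\frac{e\rho(a)}{\rho(b)}\lesssim\ln\frac1{h_a}.$$
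So $\rho$ is compatible with a constant independent of $S$. Theorem 4.1 gives (5.2), and the Hölder rates follow from Taylor's formula as before. □

**Remark 5.2.** Let $\vartheta>0$. By Theorem 5.2, the largest smoothness to which an estimator satisfying (5.2) can adapt is of order $A^{1/\vartheta}$ for large $A$. For a fixed wavelet, a limit of this kind comes from the number of vanishing moments. The theorem shows that no other basis, kernel or selection rule removes the limit while keeping (5.2). The estimator of Theorem 5.1 with $S=\infty$ adapts to every $s>0$, and its bound replaces the constant $A$ of case (II) by a multiple of $(\ln n/\ln\ln n)^{\gamma-1/2}$.
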